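\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\MATCH}{\mathrm{MATCH}}
\newcommand{\FRAC}{\mathrm{FRAC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Inner Approximation of the\\ Total Matching Polytope of Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{total matching polytope} has the stable set polytope and the matching polytope as faces. We determine how well these two faces and the node inequalities control it. For every graph, and all nonnegative weights on its vertices and edges, we prove
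\[
\chi''_f\le \max\{\chi_f,\ \chi'_f,\ \Delta+\chi_f/2\}.
\]
Here $\chi_f,\chi'_f,\chi''_f$ are the weighted fractional chromatic number, chromatic index and total chromatic number, and $\Delta$ is the largest weight of a vertex together with its edges. Combined with the trivial bound $\chi_f+\chi'_f$, this is best possible for all attainable values of the three parameters. As a consequence, adding the inequalities of the stable set polytope to the natural relaxation gives integrality gap at most $3/2$ on every graph. Moreover, a $\gamma$-approximation algorithm for weighted stable set on a class of graphs yields a $\max\{\gamma,1+\gamma/2\}$-approximation algorithm for weighted total matching on that class. The ratio is $3/2$ on perfect graphs and on claw-free graphs. Finally, we show that unweighted total matching is NP-hard on chordal graphs, answering a question of Manlove.
\end{abstract}

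\noindent\emph{Keywords:} Total Matching, Polyhedral Combinatorics, Fractional Coloring, Integrality Gap, Approximation Algorithms, Chordal Graphs

\section{Introduction}

Throughout, $G=(V,E)$ is a finite simple graph, and its vertices and edges are called its \emph{elements}. A \emph{total matching} is a set $S\cup M$ of elements such that $S$ is a stable set, $M$ is a matching, and no edge of $M$ has an endpoint in $S$. Given nonnegative weights on the elements, the \emph{weighted total matching problem} is to find a total matching of largest weight. It becomes the stable set problem when the edges have weight zero, and the matching problem when the vertices do. It can be harder than both: on bipartite graphs these two problems are polynomial, whereas total matching is NP-hard even with unit weights~\cite{Manlove,YG}.

Total matchings go back to Alavi, Behzad, Lesniak-Foster and Nordhaus~\cite{ABLN}. Their polyhedral study was started by Ferrarini and Gualandi~\cite{FG}. Faenza and Ferrarini~\cite{FF} gave complete linear descriptions for trees and for complete bipartite graphs, and Ferrarini, Fiorini, Kober and Yuditsky~\cite{FFKY} solved the problem when its constraint matrix has bounded subdeterminants. Aprile and Ferrarini~\cite{AF} note that the unweighted problem has a $2$-approximation algorithm, and that its complexity on chordal graphs, raised in~\cite{Manlove}, is still open. If weighted stable set can be approximated within $\gamma$, then the better of a stable set and a matching approximates weighted total matching within $\gamma+1$. We are not aware of a better general ratio in the literature.

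Total matchings are also the color classes of total colorings. Kilakos and Reed~\cite{KR} proved that a simple graph of maximum degree $d$ has fractional total chromatic number at most $d+2$. Chen, Folz and Shan~\cite{CFS} recently proved the same bound on the total chromatic number for large $d$, as well as $\chi''\le\chi'+3$ for all multigraphs. In these results every vertex needs one color. To control the whole polytope one must allow arbitrary weights, and then the vertices can be as expensive to color as the edges.

The object of this paper is the \emph{total matching polytope}
\[
P_T(G):=\mathrm{conv}\{\one_T: T\text{ is a total matching of }G\}\subseteq\R^V\times\R^E,
\]
where $\one_T$ is the characteristic vector of $T$. Its points are written $z=(x,y)$. The face $y=0$ is the stable set polytope $\STAB(G)$, and the face $x=0$ is the matching polytope $\MATCH(G)$. Any description of $P_T(G)$ therefore contains descriptions of these two. For an arbitrary graph, the natural question is how much is lost in putting them together.

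\smallskip
\noindent{\bf Contributions and organization of the paper.}
We answer this question exactly in the worst case. Section~\ref{sec:prelim} recalls the natural relaxation of $P_T(G)$ and the balanced biclique inequalities of~\cite{FF}. In Section~\ref{sec:main} we prove the main result (Theorem~\ref{thm:inner}): for every graph $G$ and every $a\in[0,1]$,
\[
x\in a\,\STAB(G),\quad y\in\MATCH(G),\quad x_v+\sum_{e\ni v}y_e\le 1-\frac a2\ \ \forall v\in V
\quad\Longrightarrow\quad (x,y)\in P_T(G).
\]
This is equivalent to the bound in the abstract, and balanced bicliques show that it is sharp (Theorem~\ref{thm:gauge}). The weighted fractional total chromatic number is thus \emph{equal} to $\max\{\chi_f,\chi'_f\}$ as soon as this maximum is at least $\Delta+\chi_f/2$.

In Section~\ref{sec:appl} we transfer integrality gaps (Corollary~\ref{cor:gap}) and approximation algorithms (Theorem~\ref{thm:algo}) from stable sets to total matchings, turning a ratio $\gamma$ into $\max\{\gamma,1+\gamma/2\}$. In particular, weighted total matching has a $3/2$-approximation algorithm on every class of graphs where weighted stable set is polynomial. We also show that the exact problem is NP-hard on chordal graphs, even without weights (Theorem~\ref{thm:chordal}).

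Our starting point is taken from~\cite{FF}, where the polytope of a complete bipartite graph is obtained as the convex hull of two matching-type polytopes, one for each maximal stable set. A general graph has many stable sets, and each piece has its own odd-set inequalities. We handle these by contracting tight odd sets, as in polyhedral proofs of Edmonds' theorem~\cite{Schrijver}, and by counting tight constraints at an extreme point, as in~\cite{LST}. Two further ingredients make this work. One is a stronger statement that survives contraction. The other is to treat $a$ as a variable, which forces the remaining extreme points to be supported on trees. The extreme case $a=1$, which corresponds to $\gamma\ge2$, is elementary and also follows from greedy coloring.

\smallskip
\noindent{\bf Notation.}
We set $n=|V|$ and $m=|E|$. For $U\subseteq V$, the sets of edges with exactly one and with two endpoints in $U$ are $\delta(U)$ and $E[U]$, and $\delta(v):=\delta(\{v\})$. For a vector $z$ and a set $F$ of coordinates, $z(F):=\sum_{i\in F}z_i$. We write $t^+:=\max\{t,0\}$. Multigraphs may have parallel edges but no loops. A random matching has \emph{marginals} $y$ if it contains each edge $e$ with probability $y_e$.

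\section{Preliminaries}\label{sec:prelim}

The \emph{natural relaxation} $L(G)$ of $P_T(G)$, studied in~\cite{FF,FG}, is given by
\begin{align}
& x_v+y(\delta(v))\le 1 && \forall v\in V,\label{eq:node}\\
& x_u+x_v+y_{uv}\le 1 && \forall uv\in E,\label{eq:edge}\\
& x,y\ge0. &&\nonumber
\end{align}
We refer to~\eqref{eq:node} as the \emph{node inequalities}. We use Edmonds' description~\cite{Edmonds} of the matching polytope of a multigraph $H$:
\[
\MATCH(H)=\Big\{y\ge0:\ y(\delta(v))\le1\ \ \forall v,\quad y(E[U])\le\tfrac{|U|-1}{2}\ \ \forall U\text{ with $|U|\ge3$ odd}\Big\}.
\]
The last constraints are the \emph{odd-set inequalities}. They are redundant when $H$ is bipartite. The next fact is the fractional form of Shannon's bound~\cite{Shannon}.

\begin{obs}\label{obs:shannon}
If $y\ge0$ and $y(\delta(v))\le 2/3$ for all $v$, then $y\in\MATCH(H)$.
\end{obs}

Indeed, $y(E[U])\le|U|/3\le(|U|-1)/2$ whenever $|U|\ge3$.

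\begin{definition}
For a nonnegative vector $z=(x,y)\in\R^V\times\R^E$, let
\begin{align*}
\chi_f(x)&:=\min\{t\ge0: x\in t\,\STAB(G)\}, &
\chi'_f(y)&:=\min\{t\ge0: y\in t\,\MATCH(G)\},\\
\chi''_f(z)&:=\min\{t\ge0: z\in t\,P_T(G)\}, &
\Delta(z)&:=\max_{v\in V}\,\big(x_v+y(\delta(v))\big).
\end{align*}
\end{definition}

We omit the arguments when they are clear, and write $\chi_f(G):=\chi_f(\one_V)$ for the usual fractional chromatic number. Note that $\Delta$ includes the weight of the vertex. Since $z\in P_T(G)$ if and only if $\chi''_f(z)\le1$, the function $\chi''_f$ determines the polytope. From the definitions,
\begin{equation}\label{eq:trivial}
\max\{\chi_f,\chi'_f,\Delta\}\ \le\ \chi''_f\ \le\ \chi_f+\chi'_f .
\end{equation}

A total matching of the complete bipartite graph $K_{k,k}$ has all its vertices on one side, and each of its elements covers a different vertex of that side. This gives the \emph{balanced biclique inequality} $x(V)+y(E)\le k$ of~\cite{FF}, and with it the following examples.

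\begin{proposition}\label{prop:biclique}
Let $\xi,\eta\ge0$. Give weight $\xi$ to each vertex and $\eta/k$ to each edge of $K_{k,k}$. Then $\chi_f=2\xi$, $\chi'_f=\eta$, $\Delta=\xi+\eta$, and $\chi''_f=2\xi+\eta$.
\end{proposition}

\begin{proof}
The first three values are immediate, as $K_{k,k}$ is bipartite and $k$-regular. The total weight is $k(2\xi+\eta)$, so the balanced biclique inequality gives $\chi''_f\ge2\xi+\eta$. Equality follows from~\eqref{eq:trivial}.
\end{proof}

\section{An inner approximation of the total matching polytope}\label{sec:main}

This section proves the two theorems below. In Section~\ref{sec:split} we state a stronger result on multigraphs. In Section~\ref{sec:explicit} we prove it in two special cases by explicit formulas, and in Section~\ref{sec:odd} we show that a tight odd set can be contracted. In Section~\ref{sec:extreme} we show that these cases cover all extreme points, and deduce the theorems.

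\begin{theorem}\label{thm:inner}
Let $G$ be a graph and $a\in[0,1]$. If $x\in a\,\STAB(G)$, $y\in\MATCH(G)$, and $x_v+y(\delta(v))\le1-a/2$ for all $v\in V$, then $(x,y)\in P_T(G)$.
\end{theorem}

\begin{theorem}\label{thm:gauge}
For every graph with nonnegative weights on its elements,
\begin{equation}\label{eq:main}
\chi''_f\ \le\ \min\Big\{\chi_f+\chi'_f,\ \max\big\{\chi_f,\ \chi'_f,\ \Delta+\tfrac12\chi_f\big\}\Big\}.
\end{equation}
Every triple $(\chi_f,\chi'_f,\Delta)$ attained by a weighted graph is attained by one for which~\eqref{eq:main} is an equality.
\end{theorem}

\subsection{Splittings}\label{sec:split}

We think of $x/a$ as the expectation of a random stable set. We keep its distribution fixed, and look for a matching that depends on the stable set and leaves each of its vertices uncovered with probability at least $a$. Vertices created by contraction will instead have to be uncovered with a fixed probability, whatever the stable set is.

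An \emph{instance} $(H,S,r)$ consists of:
\begin{itemize}
\item a multigraph $H$;
\item stable sets $S_\omega$ of $H$, indexed by the outcomes $\omega$ of a finite probability space in which all outcomes have positive probability; we put $p_v:=\Pr(v\in S_\omega)$;
\item a \emph{reserve} $r_v\ge0$ for each vertex $v$, with $r_v=0$ whenever $p_v>0$.
\end{itemize}
Let $K(H,S,r)$ be the polytope of all $(a,y)\in[0,1]\times\MATCH(H)$ such that
\begin{equation}\label{eq:K}
y(\delta(v))+r_v+a\big(p_v+\tfrac12\big)\le1\qquad\forall v\in V(H).
\end{equation}
Given $a$, the \emph{demand} of $v$ at $\omega$ is $d_v^\omega:=r_v+a$ if $v\in S_\omega$, and $d_v^\omega:=r_v$ otherwise.

\begin{definition}
A \emph{splitting} of $(a,y)\in K(H,S,r)$ is a family of vectors $y^\omega\in\MATCH(H)$ such that $\E[y^\omega]=y$ and
\begin{equation}\label{eq:split}
y^\omega(\delta(v))\le 1-d_v^\omega\qquad\forall v\in V(H),\ \forall\omega.
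\end{equation}
\end{definition}

\begin{proposition}\label{prop:split}
For every instance $(H,S,r)$, every point of $K(H,S,r)$ has a splitting.
\end{proposition}

We use two simple remarks. First, it suffices to achieve $\E[y^\omega]\ge y$, because each coordinate can then be scaled down. Second, $d_v^\omega\le1$ always holds, since $d_v^\omega$ equals $a$ or $r_v$. Hence, if we put $y_e^\omega=0$ whenever $y_e=0$, then~\eqref{eq:split} only needs to be checked at vertices with $y(\delta(v))>0$.

\subsection{Two explicit splittings}\label{sec:explicit}

Fix $(a,y)\in K(H,S,r)$ and let $D_v:=1-a(p_v+\frac12)\le1$. Then~\eqref{eq:K} reads $y(\delta(v))\le D_v-r_v$. In this subsection we only consider edges with $y_e>0$ and their endpoints. All these endpoints have $D_v>0$.

\begin{lemma}\label{lem:bip}
If $H$ is bipartite, then $(a,y)$ has a splitting.
\end{lemma}

\begin{proof}
Let $g_v^\omega:=(1-a)/D_v$ if $v\in S_\omega$, and $g_v^\omega:=1/D_v$ otherwise. For an edge $e$ with endpoints $u,v$, define
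\[
y_e^\omega:=y_e\min\{g_u^\omega,g_v^\omega\}.
\]
Then $y^\omega(\delta(v))\le(D_v-r_v)g_v^\omega$. If $v\in S_\omega$, then $r_v=0$ and this bound is $1-a$. Otherwise it is $1-r_v/D_v\le1-r_v$. So~\eqref{eq:split} holds, and $y^\omega\in\MATCH(H)$ because $H$ is bipartite.

It remains to show that $\E[\min\{g_u^\omega,g_v^\omega\}]\ge1$. Assume $p_u\ge p_v$, so that $D_u\le D_v$. If $u\notin S_\omega$, the minimum is $g_v^\omega$. If $u\in S_\omega$, then $v\notin S_\omega$. Since $\E[g_v^\omega]=(1-ap_v)/D_v=1+a/(2D_v)$, we obtain
\[
\E[\min\{g_u^\omega,g_v^\omega\}]=1+\frac{a}{2D_v}-p_u\Big(\frac1{D_v}-\frac{1-a}{D_u}\Big)^{+}.
\]
It is therefore enough to prove
\begin{equation}\label{eq:twovertex}
\big(p_u-\tfrac a2\big)D_u\ \le\ p_u(1-a)D_v .
\end{equation}
If $p_u\le\frac12$, then $p_u-\frac a2\le p_u(1-a)$, and~\eqref{eq:twovertex} follows from $0<D_u\le D_v$. Otherwise write $p_u=\frac12+q$ and $b=1-a$. As the sets $S_\omega$ are stable, $p_v\le\frac12-q$. Thus $D_u=b-aq$ and $D_v\ge b+aq$. The right-hand side of~\eqref{eq:twovertex} minus the left-hand side is then at least
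\[
\big(\tfrac b2+qb\big)(b+aq)-\big(\tfrac b2+q\big)(b-aq)=qb(a+b-1)+aq^2(1+b)=aq^2(1+b)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ends}
If $a\in\{0,1\}$, then $(a,y)$ has a splitting.
\end{lemma}

\begin{proof}
For $a=0$ take $y^\omega=y$. Let $a=1$, so that $D_v=\frac12-p_v$. For an edge $e$ with endpoints $u,v$, put $y_e^\omega:=y_e/(D_u+D_v)$ if $u,v\notin S_\omega$, and $y_e^\omega:=0$ otherwise. The first case has probability $1-p_u-p_v=D_u+D_v$, hence $\E[y^\omega]=y$.

If $v\in S_\omega$, then $y^\omega(\delta(v))=0=1-d_v^\omega$. Otherwise $y^\omega(\delta(v))\le y(\delta(v))/D_v\le1-r_v$. This proves~\eqref{eq:split}. Finally, $\frac1{D_u+D_v}\le\frac14(\frac1{D_u}+\frac1{D_v})$ and $y(\delta(v))\le D_v$ give $y^\omega(E[U])\le|U|/4$ for every vertex set $U$. So $y^\omega$ satisfies the odd-set inequalities.
\end{proof}

\subsection{Tight odd sets}\label{sec:odd}

\begin{lemma}\label{lem:contract}
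Let $(a,y)\in K(H,S,r)$ with $a>0$, and suppose that $y(E[U])=h$ for a set $U$ of $2h+1\ge3$ vertices. If Proposition~\ref{prop:split} holds for all instances on the multigraph $H'$ obtained by deleting $E[U]$ and identifying the vertices of $U$, then $(a,y)$ has a splitting.
\end{lemma}

\begin{proof}
Let $s_v:=1-y(\delta(v))$. By~\eqref{eq:K},
\begin{equation}\label{eq:sigma}
\sigma_v:=s_v-r_v-ap_v\ \ge\ a/2\ >\ 0 .
\end{equation}
Summing the degrees over $U$ gives
\begin{equation}\label{eq:sU}
s(U)=|U|-2h-y(\delta(U))=1-y(\delta(U)).
\end{equation}

\begin{claim}\label{cl:half}
$|S_\omega\cap U|\le h$ for every $\omega$.
\end{claim}
\noindent\emph{Proof of claim:} Each edge of $E[U]$ has an endpoint in $U\setminus S_\omega$, so this set is nonempty and
\[
h=y(E[U])\le\sum_{v\in U\setminus S_\omega}y(\delta(v))<|U\setminus S_\omega|.
\]
The last step uses $s_v>0$. Hence $|U\setminus S_\omega|\ge h+1$.\hfill$\diamond$

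\smallskip
Fix a random matching $M$ of $H$ with marginals $y$. It has at most $h$ edges in $E[U]$, and $h$ on average, so it always has exactly $h$. Therefore $M\cap E[U]$ misses exactly one vertex of $U$. The missed vertex is $v$ with probability
\[
q_v:=s_v+y(\delta(v)\cap\delta(U))>0 .
\]
Let $M_v$ be distributed as $M\cap E[U]$ conditioned on this event, and let $\mu^v\in\R^{E[U]}$ be its marginals. Then $M_v$ is a random perfect matching of $U\setminus\{v\}$, and
\begin{equation}\label{eq:inside}
\sum_{v\in U}q_v\,\mu^v=y|_{E[U]} .
\end{equation}

Let $o$ be the vertex of $H'$ that replaces $U$, and let $y'$ be the restriction of $y$ to the edges of $H'$. Put $S'_\omega:=S_\omega\setminus U$, keep the reserves outside $U$, and give $o$ the reserve
\[
r'_o:=r(U)+ah .
\]
No set $S'_\omega$ contains $o$, so $(H',S',r')$ is an instance.

\begin{claim}
$(a,y')\in K(H',S',r')$.
\end{claim}
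\noindent\emph{Proof of claim:} The matching $M$ has at most one edge in $\delta(U)$, so $M\setminus E[U]$ is a matching of $H'$. Thus $y'\in\MATCH(H')$. Constraint~\eqref{eq:K} is unchanged at vertices other than $o$. At $o$, by~\eqref{eq:sigma} and~\eqref{eq:sU},
\[
y(\delta(U))+r'_o+\tfrac a2=y(\delta(U))+\sum_{v\in U}\big(r_v+\tfrac a2\big)\le y(\delta(U))+s(U)=1,
\]
as required.\hfill$\diamond$

\smallskip
By hypothesis, $(a,y')$ has a splitting $(\bar y^\omega)$. Let $t^\omega:=1-\bar y^\omega(\delta(o))$. By~\eqref{eq:split} at $o$ and Claim~\ref{cl:half},
\[
t^\omega\ \ge\ r(U)+ah\ \ge\ d^\omega(U).
\]
In particular $t^\omega>0$. Also $\E[t^\omega]=s(U)$ by~\eqref{eq:sU}, and so $\E[t^\omega-d^\omega(U)]=\sigma(U)$. We share $t^\omega$ among the vertices of $U$ by setting
\[
s_v^\omega:=d_v^\omega+\big(t^\omega-d^\omega(U)\big)\frac{\sigma_v}{\sigma(U)}\qquad(v\in U).
\]
These numbers satisfy
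\begin{equation}\label{eq:share}
s_v^\omega\ge d_v^\omega,\qquad s^\omega(U)=t^\omega,\qquad \E[s_v^\omega]=r_v+ap_v+\sigma_v=s_v .
\end{equation}

For each fixed $\omega$, build a random matching of $H$ as follows. Draw a matching $N$ of $H'$ with marginals $\bar y^\omega$. If $N$ has an edge in $\delta(U)$, select the endpoint of that edge in $U$. Otherwise, which happens with probability $t^\omega$, select $v\in U$ with probability $s_v^\omega/t^\omega$. Then add to $N$ an independent copy of $M_v$, where $v$ is the selected vertex. The result is a matching of $H$. Let $y^\omega\in\MATCH(H)$ be its marginals.

A vertex $v\in U$ is left uncovered with probability $s_v^\omega\ge d_v^\omega$, so~\eqref{eq:split} holds on $U$. On the edges outside $E[U]$ we have $y^\omega=\bar y^\omega$. Hence~\eqref{eq:split} holds at the other vertices, and $\E[y^\omega]=y$ on those edges. Last, $v$ is selected with probability $q_v^\omega:=s_v^\omega+\bar y^\omega(\delta(v)\cap\delta(U))$, so $y^\omega|_{E[U]}=\sum_{v\in U}q_v^\omega\mu^v$. By~\eqref{eq:share} we have $\E[q_v^\omega]=q_v$, and~\eqref{eq:inside} gives $\E[y^\omega]=y$ on $E[U]$.
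\end{proof}

\subsection{Extreme points}\label{sec:extreme}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We use induction on $|V(H)|+|E(H)|$. If $H$ is disconnected, then $\MATCH(H)$ is the product of the matching polytopes of its components, and we combine splittings of the components. So let $H$ be connected.

The conditions defining a splitting are linear in $a$, $y$ and the vectors $y^\omega$ jointly. The points that have a splitting therefore form a convex set, and we may assume that $(a,y)$ is an extreme point of $K(H,S,r)$. By Lemma~\ref{lem:ends} we may assume $0<a<1$. If $y_e=0$ for some edge $e$, we delete $e$ and use induction. If an odd-set inequality is tight, we use Lemma~\ref{lem:contract} and induction. No inequality $y(\delta(v))\le1$ is tight, by~\eqref{eq:K} and $a>0$.

In the remaining case, all constraints tight at $(a,y)$ are among the $|V(H)|$ inequalities~\eqref{eq:K}. An extreme point of a polytope in $\R^{1+|E(H)|}$ has at least $1+|E(H)|$ tight constraints. Thus $|E(H)|\le|V(H)|-1$. Being connected, $H$ is a tree, and Lemma~\ref{lem:bip} applies.
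\end{proof}

Splittings give total matchings in the following way.

\begin{obs}\label{obs:total}
Let $S$ be a stable set of $G$, let $a\in(0,1]$, and let $y\in\MATCH(G)$ satisfy $y(\delta(v))\le1-a$ for all $v\in S$. Then $(a\one_S,y)$ is a convex combination of characteristic vectors of total matchings $T$ with $T\cap V\subseteq S$.
\end{obs}

To see this, draw a matching with marginals $y$, and add each uncovered vertex $v\in S$ with probability $a/(1-y(\delta(v)))$.

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
If $a=0$, then $x=0$ and the statement is clear. Otherwise choose stable sets $S_\omega$ with $\E[\one_{S_\omega}]=x/a$. The hypotheses say that $(a,y)\in K(G,S,0)$, so there is a splitting $(y^\omega)$. By Observation~\ref{obs:total}, each point $(a\one_{S_\omega},y^\omega)$ lies in $P_T(G)$. So does their expectation $(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
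Let $z\ne0$ be the weight vector and $t:=\max\{\chi_f,\chi'_f,\Delta+\chi_f/2\}$. Theorem~\ref{thm:inner} applies to $z/t$ with $a=\chi_f/t$, because $\Delta/t\le1-a/2$. Hence $\chi''_f\le t$, and~\eqref{eq:trivial} completes the proof of~\eqref{eq:main}.

For the second statement, take a weighted graph with the given triple. If $\chi_f\ge2\Delta$, then $t=\max\{\chi_f,\chi'_f\}$, and equality already holds by~\eqref{eq:trivial}. Otherwise add, as a new component, a biclique from Proposition~\ref{prop:biclique} with $\xi=\chi_f/2$ and $\eta=\min\{\chi'_f,\Delta-\chi_f/2\}$. Each of the parameters of a disjoint union is the maximum over its components, so the triple is unchanged. The new weighted graph has
\[
\chi''_f\ \ge\ \max\big\{\chi_f,\ \chi'_f,\ \min\{\chi_f+\chi'_f,\ \Delta+\chi_f/2\}\big\},
\]
which is the right-hand side of~\eqref{eq:main}.
\end{proof}

Goldberg conjectured that a multigraph of maximum degree $d$ satisfies $\chi''=\chi'$ whenever $\chi'\ge d+3$ (see~\cite{CFS}). Give weight $1$ to the vertices of its underlying simple graph $G$, and weight each edge by its multiplicity. Then $\Delta=d+1\ge\chi_f(G)$, and Theorem~\ref{thm:gauge} shows that $\chi''_f=\chi'_f$ whenever $\chi'_f\ge d+1+\chi_f(G)/2$. For $4$-colorable multigraphs, the condition $\chi'_f\ge d+3$ is thus sufficient.

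\section{Integrality gaps and complexity}\label{sec:appl}

In this section we write $\rho(\gamma):=\max\{\gamma,1+\gamma/2\}$. Note that $\rho(\gamma)\ge3/2$ for $\gamma\ge1$.

\subsection{Integrality gaps}

Let $P$ be $\STAB(G)$ or $P_T(G)$, and let $R\supseteq P$ be a polytope in the nonnegative orthant. The \emph{integrality gap} of $R$ is the least $t$ with $R\subseteq tP$. Equivalently, it is the worst ratio between the optima over $R$ and over $P$ for nonnegative weights. Let $\FRAC(G):=\{x\in[0,1]^V: x_u+x_v\le1\ \forall uv\in E\}$.

\begin{corollary}\label{cor:gap}
Let $Q$ be a polytope with $\STAB(G)\subseteq Q\subseteq\FRAC(G)$ and integrality gap $\gamma$. Then the relaxation $L(G,Q):=\{(x,y)\in L(G):x\in Q\}$ of $P_T(G)$ has integrality gap between $\gamma$ and $\rho(\gamma)$. In particular:
\begin{enumerate}
\item The gap of $L(G,\STAB(G))$ is at most $3/2$ for every graph $G$, and no smaller constant works for all graphs.
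\item If $\chi_f(G)\ge4$, the gap of $L(G)$ is exactly $\chi_f(G)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound holds because $Q\times\{0\}\subseteq L(G,Q)$. Every point of $L(G,Q)$ has $\chi_f\le\gamma$ and $\Delta\le1$, and $\chi'_f\le3/2$ by Observation~\ref{obs:shannon}. Theorem~\ref{thm:gauge} gives $\chi''_f\le\rho(\gamma)$.

For Part 1, take $\gamma=1$. The point of Proposition~\ref{prop:biclique} with $\xi=\frac{k-1}{2k-1}$ and $\eta=\frac{k}{2k-1}$ satisfies~\eqref{eq:node}, \eqref{eq:edge} and $\chi_f\le1$. It has $\chi''_f=\frac{3k-2}{2k-1}$, which tends to $3/2$.

For Part 2, we have $L(G)=L(G,\FRAC(G))$ and $\rho(\gamma)=\gamma$ for $\gamma\ge2$. So it suffices to show that $\FRAC(G)$ has gap $\chi_f(G)/2$ (compare~\cite{Singh} for vertex cover). The point $\frac12\one_V$ gives the lower bound. Every extreme point of $\FRAC(G)$ has the form $x=\one_I+\frac12\one_J$ with $I,J$ disjoint~\cite{NT}, and no vertex of $I$ has a neighbor in $I\cup J$. Hence $\chi_f(x)\le\max\{1,\chi_f(G)/2\}=\chi_f(G)/2$.
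\end{proof}

By Part 1, a valid inequality $c^Tz\le b$ for $P_T(G)$ with $c\ge0$ holds on $L(G,\STAB(G))$ with right-hand side $3b/2$. In this sense the balanced biclique inequalities are asymptotically the strongest ones, among all inequalities for all graphs. Also, no odd-set inequality is needed: an extended formulation of $\STAB(G)$ with $s$ inequalities gives a relaxation of $P_T(G)$ with $s+O(n+m)$ inequalities and gap at most $3/2$. We do not claim that $\rho(\gamma)$ is optimal in Corollary~\ref{cor:gap} when $1<\gamma<2$.

\subsection{Algorithm}

A \emph{$\gamma$-approximation algorithm} is a deterministic polynomial-time algorithm that, for all nonnegative rational weights, returns a solution of weight at least $1/\gamma$ times the optimum. The proof below uses approximate separation in the dual, as in Carr and Vempala~\cite{CV}. It relies on the fact that Proposition~\ref{prop:split} holds for every distribution of stable sets.

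\begin{theorem}\label{thm:algo}
Let $\gamma\ge1$ be rational. If weighted stable set has a $\gamma$-approximation algorithm on a class of graphs, then weighted total matching has a $\rho(\gamma)$-approximation algorithm on that class.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\gamma)$. Scale the weights $w$ to be integers, and let $\OPT$ be the maximum weight of a total matching. For a stable set $S$, let $\val(S)$ be the maximum weight of a total matching $T$ with $T\cap V\subseteq S$. Such a $T$ can be found in polynomial time: attach a pendant edge of weight $w_v$ to each $v\in S$, and compute a maximum weight matching~\cite{Edmonds}.

For a family $\mathcal S$ of stable sets, consider the linear program
\[
\LP(\mathcal S):=\max\Big\{\sum_{S\in\mathcal S}w(S)\lambda_S+\sum_{e\in E}w_ey_e:\ \sum_{S\in\mathcal S}\lambda_S\le\gamma,\ \ \sum_{S\ni v}\lambda_S+y(\delta(v))\le1\ \forall v,\ \ \lambda,y\ge0\Big\}.
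\]

\begin{claim}\label{cl:round}
Some $S\in\mathcal S\cup\{\emptyset\}$ has $\rho\,\val(S)\ge\LP(\mathcal S)$.
\end{claim}
\noindent\emph{Proof of claim:} Take an optimal solution $(\lambda,y)$. Let $S_\omega$ be $S$ with probability $\lambda_S/\gamma$, and empty with the remaining probability. Put $a:=\gamma/\rho\le1$. By Observation~\ref{obs:shannon}, $y/\rho\in\MATCH(G)$. For every vertex $v$,
\[
\frac{y(\delta(v))}{\rho}+ap_v+\frac a2\ \le\ \frac{1+\gamma/2}{\rho}\ \le\ 1 .
\]
So $(a,y/\rho)$ has a splitting $(y^\omega)$, with all reserves zero. By Observation~\ref{obs:total}, $\val(S_\omega)$ is at least the weight of $(a\one_{S_\omega},y^\omega)$. The expectation of that weight is $\LP(\mathcal S)/\rho$.\hfill$\diamond$

\smallskip
The dual of $\LP(\mathcal S)$ minimizes $\pi(V)+\gamma\tau$ subject to
\begin{equation}\label{eq:dual}
\pi,\tau\ge0,\qquad \pi_u+\pi_v\ge w_{uv}\ \ \forall uv\in E,\qquad \pi(S)+\tau\ge w(S)\ \ \forall S\in\mathcal S .
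\end{equation}

\begin{claim}\label{cl:test}
Given a rational $t$, in polynomial time we can either conclude that $\OPT\le t$, or find a family $\mathcal S$ with $\LP(\mathcal S)>t$.
\end{claim}
\noindent\emph{Proof of claim:} The ellipsoid method finds a point of a rational polyhedron, or shows that there is none, with polynomially many calls to a separation oracle~\cite[Chapter~6]{GLS}. Run it on the system formed by $\pi(V)+\gamma\tau\le t$ and~\eqref{eq:dual} for all stable sets. At a query $(\pi,\tau)$, first check the constraints that do not involve stable sets. If they hold, run the stable set algorithm with weights $(w_v-\pi_v)^+$, and remove the vertices with $w_v\le\pi_v$ from its output. Call the resulting set $S$. If $w(S)-\pi(S)>\tau$, return the constraint of $S$ as violated.

Otherwise stop. In this case every stable set $S'$ satisfies $w(S')-\pi(S')\le\gamma\tau$. So every total matching $S'\cup M$ has weight at most
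\[
\gamma\tau+\pi(S')+\sum_{uv\in M}(\pi_u+\pi_v)\ \le\ \gamma\tau+\pi(V)\ \le\ t .
\]

If we never stop, the method ends by declaring the system infeasible. Let $\mathcal S$ be the polynomial-size family of sets returned. All answers were correct for the system restricted to $\mathcal S$, so that system is infeasible. By duality, $\LP(\mathcal S)>t$.\hfill$\diamond$

\smallskip
Let $N$ be the denominator of $\rho$. We maintain integers $i<j$ and a family $\mathcal S$ such that $\LP(\mathcal S)>i-1/N$ and $\OPT<j$. Initially $i=0$, $j=w(V)+w(E)+1$, and $\mathcal S=\emptyset$. While $j>i+1$, apply Claim~\ref{cl:test} with $t=\ell-1/N$, where $\ell=\lfloor(i+j)/2\rfloor$. In the first outcome set $j=\ell$. In the second set $i=\ell$ and replace $\mathcal S$.

After polynomially many rounds $j=i+1$, so $\OPT\le i$. Choose $S\in\mathcal S\cup\{\emptyset\}$ with $\val(S)$ largest. By Claim~\ref{cl:round}, $\rho\,\val(S)>i-1/N$. Since $\rho\,\val(S)$ is an integer multiple of $1/N$, it is at least $i$, and hence at least $\OPT$.
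\end{proof}

Weighted stable set is solvable in polynomial time on perfect graphs~\cite{GLS} and on claw-free graphs (see~\cite{FOS}). We deduce the following.

\begin{corollary}\label{cor:perfect}
Weighted total matching has a $3/2$-approximation algorithm on perfect graphs and on claw-free graphs.
\end{corollary}

\subsection{Chordal graphs}

Chordal graphs are perfect, so Corollary~\ref{cor:perfect} applies to them. We now show that they admit no exact polynomial-time algorithm unless P${}={}$NP, which settles the question from~\cite{AF,Manlove}. We reduce from the following NP-complete problem~\cite{GJ}.

\medskip
\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule}{%
Name: Exact Cover by 3-Sets (\texttt{X3C}).

Input: A set $Z$ of size $3q$ and a family $\mathcal F$ of $3$-element subsets of $Z$.

Decide: Whether some subfamily of $\mathcal F$ partitions $Z$.}}
\medskip

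\begin{theorem}\label{thm:chordal}
Deciding whether a chordal graph has a total matching with at least a given number of elements is NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is clear. Given $(Z,\mathcal F)$, start with a clique on $Z\cup\{o\}$, where $o$ is a new vertex. For each $F\in\mathcal F$, add a vertex $c_F$ adjacent to the three vertices of $F$. For each $i\in F$, add three more vertices:
\[
u_{F,i}\text{ adjacent to }c_F\text{ and }i,\qquad v_{F,i}\text{ adjacent to }u_{F,i}\text{ and }i,\qquad \ell_{F,i}\text{ adjacent to }v_{F,i}.
\]
Each vertex is joined to a clique when it is added, so the resulting graph $G$ is chordal. We show that $G$ has a total matching of size at least $7|\mathcal F|+2q+1$ if and only if there is an exact cover.

Given an exact cover, take the vertex $o$. For $F$ in the cover and $i\in F$, take $u_{F,i}$, $\ell_{F,i}$, and the edge between $v_{F,i}$ and $i$. For every other $F$, take $c_F$ and, for $i\in F$, the vertex $\ell_{F,i}$ and the edge $u_{F,i}v_{F,i}$. This is a total matching of size $1+9q+7(|\mathcal F|-q)$, as required.

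Conversely, let $T$ be a total matching. We say that a vertex covers itself and that an edge covers its endpoints. Let $W_F$ be the set of ten vertices added for $F$, and let $T_F$ consist of the elements of $T$ that cover a vertex of $W_F$. The remaining elements form a total matching $T_0$ of the clique $Z\cup\{o\}$. Let $Y_F\subseteq F$ and $Y_0$ be the sets of vertices of $Z$ covered by $T_F$ and $T_0$. All these sets are pairwise disjoint. Note that a total matching that contains $s$ vertices and covers $t$ vertices has $(s+t)/2$ elements.

\begin{claim}\label{cl:gadget}
$|T_F|\le6+\max\{1,|Y_F|\}$ for every $F\in\mathcal F$.
\end{claim}
\noindent\emph{Proof of claim:} Suppose first that $c_F\in T$. Then $T_F$ contains no $u_{F,i}$, and at most one of $v_{F,i},\ell_{F,i}$ for each $i$. So it contains at most $4$ vertices and covers at most $10+|Y_F|$. Thus $|T_F|\le7+\lfloor|Y_F|/2\rfloor$, which implies the claim.

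Now suppose that $c_F\notin T$. For each $i\in F$, at most three elements of $T$ cover a vertex of $\{u_{F,i},v_{F,i},\ell_{F,i}\}$. If there are three, each covers exactly one of these vertices. Then $\ell_{F,i}\in T$, and $v_{F,i}$ must be matched to $i$. Any other element of $T_F$ is an edge from $c_F$ to $F$. Hence $|T_F|$ is at most $6$ plus the number of its edges with an endpoint in $F$, that is, at most $6+|Y_F|$.\hfill$\diamond$

\smallskip
By Claim~\ref{cl:gadget}, $|T_F|\le7+\frac23|Y_F|$, and equality requires $|Y_F|\in\{0,3\}$. The set $T_0$ contains at most one vertex and covers at most $|Y_0|+1$. So $|T_0|\le1+\frac12|Y_0|\le1+\frac23|Y_0|$, and equality throughout requires $Y_0=\emptyset$. Summing gives
\[
|T|\ \le\ 7|\mathcal F|+1+\tfrac23|Z|\ =\ 7|\mathcal F|+2q+1 .
\]
If equality holds, then $Y_0=\emptyset$, each $Y_F$ is empty or equal to $F$, and the sets $Y_F$ cover $Z$. The nonempty ones form an exact cover.
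\end{proof}

\end{document}
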